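\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\RG}{\R_{\mathcal G}}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inn}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the Optimal Number of Logarithms in the Convergence Lemma with Gaussian and Flat Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

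\begin{document}
\maketitle

\begin{abstract}
The convergence lemma of Deng, Li and Li concerns functions built from analytic mappings and maxima. It states that their $\delta$-stationary points near an isolated local minimum point approach that point as $\delta\to0$. We determine what becomes of it when two kinds of non-analytic gates are also allowed: the flat function $e^{-1/|u|}$, and Gaussian expectations of polynomial losses of ReLU networks. For $n$ variables and $L\geq1$ nested gates, we construct a convex function with $\delta$-stationary points at distance at least $1/(3\log_{nL}(1/\delta))$ from its unique minimum point, where $\log_k$ is the $k$-fold logarithm. We then prove that every function of this kind on a cube satisfies the lemma with rate $(\log_{nL}(1/\delta))^{-\alpha}$ for some $\alpha>0$. The worst-case number of logarithms is therefore exactly dimension times depth, however many gates there are. The same rates govern convergence stability. The upper bound comes from a {\L}ojasiewicz inequality of height $nL$ for Lipschitz exponential layers over any polynomially bounded o-minimal structure containing the restricted analytic functions.
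\end{abstract}

\section{Introduction}
Our subject is the problem
\[\mathrm{Minimize}\quad f(x),\quad x\in\Omega,\]
on a compact cube $\Omega\subseteq\R^n$. Deng, Li and Li \cite{DLL} study it when $f$ is a finite composition of analytic mappings and the maximum operator. Their convergence lemma confines the $\delta$-stationary points near an isolated local minimum point to smaller and smaller balls. From it they deduce that such a point is \emph{convergence-stable}. They show that the lemma is false for general $C^\infty$ mappings, and they ask for quantitative and for probabilistic versions of their results.

Within their class, {\L}ojasiewicz inequalities give a rate $\delta^\alpha$ (see \cite{BDL}). Gaussian averaging leaves the class. With $\xi$ standard normal and $[z]_+=\max\{z,0\}$, the mean output of a single neuron,
\[\psi(u):=\E[u\xi-1]_+,\]
vanishes to infinite order at $u=0$. We therefore enlarge the class by two kinds of \emph{gates}. A \emph{Gaussian gate} is the expectation of a polynomial loss of a ReLU network with Gaussian input, as a function of the weights and biases. The \emph{flat gate} is $\kappa(u):=e^{-1/|u|}$. A \emph{gated function of depth $L$} is a finite composition of analytic mappings, maxima and gates in which at most $L$ gates are nested (Definition~\ref{def:gated}). Depth one already includes the square and hinge risks of ReLU networks with any number of layers on Gaussian mixture data, as well as maxima of such risks.

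Write $\exp_k$ and $\log_k$ for the $k$-fold iterates of $\exp$ and $\log$. Our first result limits every extension of the convergence lemma to this class.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,L\geq1$ there is a convex gated function of depth $L$ on $[-1,1]^n$ whose only stationary point is $0$, and which has, for all small $\delta>0$, a $\delta$-stationary point $x_\delta$ with
\[\norm{x_\delta}\geq\frac{1}{3\log_{nL}(1/\delta)},\qquad\lim_{\delta\to0}x_\delta=0.\]
For $L=1$ one can take the largest hinge risk of a linear classifier over $n$ groups of (degenerate) Gaussian data.
\end{theorem}

The construction is short and uses $nL$ gates. One might expect that more gates, through cancellations among them, would force more logarithms. Most of this paper is spent on proving that they cannot.

\begin{theorem}[Convergence lemma with rate]\label{thm:upper}
Let $f$ be a gated function of depth $L\geq1$ on a cube $\Omega\subseteq\R^n$. Let $x^*$ be a local minimum point, and put $Z=\{x\in\Omega:f(x)=f(x^*)\}$. There are $r_1,\alpha,\delta_0>0$ such that for $0<\delta<\delta_0$, every $\delta$-stationary point $x\in B(x^*,r_1)\cap\Omega$ satisfies
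\[\dist(x,Z)\leq\bigl(\log_{nL}(1/\delta)\bigr)^{-\alpha}.\]
If $x^*$ is isolated, $\dist(x,Z)$ can be replaced by $\norm{x-x^*}$.
\end{theorem}

Thus the number of gates, the sizes of the networks inside them and the dimension of the noise affect only the constants $r_1,\alpha,\delta_0$. The choice of gates does matter. If analytic mappings may act on the noise, the lemma fails altogether (Example~\ref{ex:sin}). If the $C^1$ function $v^2\log(1/|v|)$ is admitted as a gate, then $nL$ logarithms no longer suffice (Example~\ref{ex:log}).

Theorem~\ref{thm:upper} rests on the inequality
\begin{equation}\label{eq:intro}
|f(x)-f(x^*)|\geq1/\exp_{nL}\bigl(\dist(x,Z)^{-N}\bigr),
\end{equation}
which we prove near $Z$, for some $N$, in a more general setting (Theorem~\ref{thm:loj}). Inequalities with towers of exponentials have a long history. Loi \cite{Loi} proved them, with some finite height, for functions definable from the exponential function. For Pfaffian functions, Gabrielov \cite{Gab} proved a version whose height is the length of the Pfaffian chain, and Vorobjov \cite{Vor} has recently generalized his inequality. That length grows with the number of gates. The closest result is the deviation theorem of Grigoriev \cite{Gri}, which bounds the height by the depth for Pfaffian circuits in \emph{one} variable. In several variables one has to follow an implicitly defined valley of $f$, and the restriction of $f$ to that valley need not have depth $L$. We know of no earlier result that determines the height from dimension and depth.

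The idea of the proof is to sort the quantities met along a valley by their number of exponentials. A valuation inequality shows that a layer of gates, however wide, adds at most $n$ such levels. One of the first $nL$ levels is therefore missing from the inputs of all gates. We then show that everything beyond a missing level can be erased by a tiny displacement of the valley. To apply this to Gaussian gates we need to separate their exponential factors from the rest.

\begin{theorem}[Structure of Gaussian gates]\label{thm:gauss}
Every Gaussian gate is a finite sum $\sum_i c_i(u)e^{-q_i(u)}$, where the $q_i$ are semialgebraic and the $c_i$ are definable in the polynomially bounded o-minimal structure $\RG$ of van den Dries and Speissegger \cite{DS}.
\end{theorem}

Tameness of expected losses is known for globally subanalytic densities, such as truncated Gaussians \cite{BLP}, and for Gaussian risks of two-layer ReLU networks without biases \cite{Arj}. Gaussian measures of polyhedra satisfy explicit differential systems \cite{Koy}. For our purpose o-minimality alone is not enough, as Example~\ref{ex:log} shows. What we use is the polynomial boundedness in Theorem~\ref{thm:gauss}.

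Finally, the two bounds tell us which precision convergence stability requires. The terms below are those of \cite{DLL} and are recalled in Section~\ref{sec:stability}.

\begin{theorem}[Precision in convergence stability]\label{thm:stability}
Let $x^*$ be an isolated local minimum point of a gated function of depth $L\geq1$ on a cube $\Omega\subseteq\R^n$. There are $r_0,\lambda,N>0$ such that for all small $\varepsilon>0$ and all $0<\delta\leq1/\exp_{nL}(\varepsilon^{-N})$, every $\lambda$-path-bounded, $\delta$-result-stationary sequence in $\Omega$ that starts in $B(x^*,r_0)$ satisfies $\limsup_k\norm{x_k-x^*}\leq\varepsilon$. For the functions of Theorem~\ref{thm:lower}, this is false with $\exp_{nL-1}$ in place of $\exp_{nL}$.
\end{theorem}

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:necessity} proves Theorem~\ref{thm:lower} and gives the two counterexamples. Section~\ref{sec:proof} proves Theorem~\ref{thm:upper} from Theorem~\ref{thm:gauss}, which is proved independently in Section~\ref{sec:gauss}. Section~\ref{sec:stability} treats convergence stability, and Section~\ref{sec:discussion} lists open problems.

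\section{Preliminaries}\label{sec:pre}

\subsection*{Mappings and gates}
The Euclidean norm is $\norm{\cdot}$, and $B(x,r)$ is an open ball. The $k$-fold iterate of $g$ is $g^{\circ k}$, and $\exp_0$ is the identity. We set $\kappa(0)=0$. Note that $\kappa^{\circ k}(t)=1/\exp_k(1/t)$ for $t>0$.

\begin{definition}\label{def:gated}
A \emph{Gaussian gate} is a function of $u\in\R^k$ of the form
\[g(u)=\E\,P(u,\xi,|z_1|,\dots,|z_m|),\qquad\xi\sim\mathcal N(0,I_d).\]
Here $P$ is a polynomial, and each $z_i$ is an affine function of $(\xi,|z_1|,\dots,|z_{i-1}|)$ whose coefficients are polynomials in $u$.

A \emph{gated function of depth $L$} on $\Omega$ is computed by a finite acyclic circuit whose nodes are analytic functions, maxima, Gaussian gates and flat gates, with at most $L$ gates on any path. Each analytic node must be analytic on a neighborhood of the compact set of inputs that it receives as $x$ ranges over $\Omega$.
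\end{definition}

On bounded sets of $u$, the integrand of a Gaussian gate is Lipschitz in $u$ with a constant polynomial in $\norm\xi$. So all gates are locally Lipschitz, and the value of every node is a Lipschitz function of $x\in\Omega$.

\subsection*{Definable sets}
We use the basic theory of o-minimal structures on the real field \cite{vdD,DM}: monotonicity, $C^2$ cell decomposition, definable choice, curve selection, and the fact that the frontier $\bar X\setminus X$ of a nonempty definable set $X$ has smaller dimension than $X$. Real parameters are always allowed. The structure $\Ran$ is generated by the restrictions of analytic functions to compact cubes. A structure is \emph{polynomially bounded} if each definable $h:\R\to\R$ satisfies $|h(s)|\leq s^N$ for some $N$ and all large $s$. Its \emph{field of exponents} consists of the $\lambda$ for which $s\mapsto s^\lambda$ is definable on $(0,\infty)$.

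\subsection*{Terminology from optimization}
A direction $v$ is \emph{feasible} at $x\in\Omega$ if $x+sv\in\Omega$ for small $s>0$. We write $f'(x;v)$ for the one-sided directional derivative. It exists for every Lipschitz function definable in an o-minimal structure, and gated functions will be shown to be of this kind. As in \cite{DLL}, $x$ is \emph{$\delta$-stationary} if $f'(x;v)\geq-\delta\norm v$ for all feasible $v$, and \emph{stationary} if this holds with $\delta=0$. An \emph{isolated local minimum point} is the unique minimum point of $f$ in some ball around it.

Results quoted from the literature are labeled as propositions.

\section{Necessity of the Logarithms and of the Hypotheses}\label{sec:necessity}
Small function values produce approximate stationary points by the argument of Ekeland \cite{Eke}.

\begin{lemma}\label{lem:ekeland}
Let $k\geq1$, and let $f\geq0$ be continuous and directionally differentiable on $\Omega$. Suppose that for small $t>0$ there are points $x(t)\in\Omega$ with $\norm{x(t)}\geq t$ and $f(x(t))\leq\kappa^{\circ k}(t)$, and that $x(t)\to0$ as $t\to0$. Then for small $\delta$ there are $\delta$-stationary points $x_\delta\to0$ with $\norm{x_\delta}\geq1/(3\log_k(1/\delta))$.
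\end{lemma}
\begin{proof}
Take $t=1/(2\log_k(1/\delta))$. Since $\exp_k(2a)\geq\exp_k(a)^2$ for $a\geq1$, we have $f(x(t))\leq\delta^2$. Let $x_\delta$ minimize $f(y)+\delta\norm{y-x(t)}$ over $\Omega$. Then $f(y)\geq f(x_\delta)-\delta\norm{y-x_\delta}$ for all $y\in\Omega$, so $x_\delta$ is $\delta$-stationary. Comparing with $y=x(t)$ in the minimization gives $\norm{x_\delta-x(t)}\leq\delta$. Finally, $t-\delta\geq2t/3$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Gaussian gate $\psi$ is convex, even, and positive except at $0$. It is therefore nondecreasing on $[0,\infty)$, and its iterates are convex. With $x_{n+1}:=0$, let
\[f(x):=\max_{1\leq i\leq n}\bigl\{\psi^{\circ L}(x_i)-x_{i+1}\bigr\}.\]
This is a convex gated function of depth $L$. The last term shows that $f\geq0$. If $f(x)=0$, then successively $x_n=0,\ x_{n-1}=0,\dots,x_1=0$. So $0$ is the unique minimum point and, by convexity, the unique stationary point.

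For $0<u\leq1/2$,
\begin{equation}\label{eq:psi}
\psi(u)\leq u\,\E\bigl[\xi\mathbf 1_{\xi>1/u}\bigr]\leq e^{-1/(2u^2)}\leq\kappa(u)\leq u.
\end{equation}
At the point with coordinates $x_i=\psi^{\circ(i-1)L}(t)$ we get $f=\psi^{\circ nL}(t)\leq\kappa^{\circ nL}(t)$. Lemma~\ref{lem:ekeland} applies with $k=nL$.

For the last assertion, let $e_1,\dots,e_n$ be the standard basis and $e_{n+1}=0$. Give group $i$ the label $+1$ and the feature vector $\xi e_i+e_{i+1}$. The largest hinge risk is
\[\max_i\E[1-x_i\xi-x_{i+1}]_+=1+\max_i\bigl\{\E[x_i\xi+x_{i+1}-1]_+-x_{i+1}\bigr\}.\]
As before, $0$ is its only minimum point, with value $1$. If $0<x_i\leq1/8$ and $x_{i+1}\leq1/2$, the expectation on the right is at most $\psi(2x_i)/2\leq e^{-1/(8x_i^2)}\leq\kappa(x_i)$, by \eqref{eq:psi}. At the point $x_i=\kappa^{\circ(i-1)}(t)$, the risk thus exceeds $1$ by at most $\kappa^{\circ n}(t)$. Apply Lemma~\ref{lem:ekeland} to the risk minus $1$.
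\end{proof}

The next example shows why analytic mappings are not allowed inside the expectation.

\begin{example}\label{ex:sin}
Let $\phi$ be the standard normal density. For $x\in[-1,1]$ put
\[g(x)=\E\bigl[(\xi^2-1)\,[\,|x|\xi-1]_+\bigr],\qquad
h(x)=\E\bigl[((\xi^2-2)\sin\xi-2\xi\cos\xi)\,[\,|x|\xi-1]_+\bigr].\]
The two weights, multiplied by $\phi$, are $\phi''$ and $(\phi\sin)''$. Integrating by parts twice gives $g(x)=|x|\phi(1/|x|)$ and $h(x)=g(x)\sin(1/|x|)$ for $x\neq0$. So $0$ is the unique minimum point of $f=|h|+g^2$. At $x=1/(k\pi)$, the one-sided slopes of $|h|$ are $\pm g(x)/x^2$. For large $k$ they exceed $|2g(x)g'(x)|$ in absolute value. These points are then local minimum points, and they accumulate at $0$. The convergence lemma fails.
\end{example}

The second example is Lipschitz and definable in the real exponential field. It shows that the count $nL$ is not a formal consequence of o-minimality and depth.

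\begin{example}\label{ex:log}
Admit $v^2\log(1/|v|)$ as a gate. On $[0,1/2]^2$ let
\[y=\kappa(u)\,v^2\log(1/v)-v^2,\qquad
f(u,v)=\max\bigl\{\kappa^{\circ2}(u)-2v,\ \kappa^{\circ2}(v)-y,\ \kappa(y)\bigr\}.\]
Here $n=L=2$ and $f\geq0$. The equation $f=0$ forces $y=0$, then $v=0$, then $u=0$.

Fix a small $u=t$ and put $v_0=\kappa^{\circ2}(t)$. At $v=v_0$ we have $y=0<\kappa^{\circ2}(v)$. At $v=v_0/2$ we have $y=\kappa(t)v^2\log2\geq v^3\log2>\kappa^{\circ2}(v)$. Hence $y=\kappa^{\circ2}(v)$ for some $v\in(v_0/2,v_0)$, and there $f=\kappa^{\circ3}(v)\leq\kappa^{\circ5}(t)$. By Lemma~\ref{lem:ekeland}, at least five logarithms are needed.
\end{example}

\section{Proof of the Convergence Lemma}\label{sec:proof}
We first rewrite a gated function in terms of exponentials. Next we set up levels of growth along a curve and find a missing level. We then erase everything beyond that level, which proves \eqref{eq:intro}. The last step passes from function values to $\delta$-stationary points.

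\subsection{From Gates to Exponential Layers}
Fix a polynomially bounded o-minimal expansion $\cR$ of $\Ran$, with field of exponents $\Lambda$. Sets and mappings definable in $\cR$ are called \emph{tame}. Tame mappings need not be continuous, and we extend them by zero when we need them on the whole space.

\begin{definition}
A function $f:\Omega\to\R$ has \emph{exponential depth $L$} over $\cR$ if there are Lipschitz mappings $z_0,\dots,z_L$ on $\Omega$ with $z_0(x)=x$, $z_L=f$, and
\[z_\ell=\Psi_\ell\bigl(z_{\ell-1},\,\exp q_\ell(z_{\ell-1})\bigr),\qquad\ell=1,\dots,L.\]
Here $\Psi_\ell$ and $q_\ell$ are tame mappings between spaces of arbitrary finite dimensions, and $\exp$ acts on each coordinate.
\end{definition}

\begin{lemma}\label{lem:layers}
A gated function of depth $L\geq1$ has exponential depth $L$ over $\RG$.
\end{lemma}
\begin{proof}
For $1\leq\ell<L$, let $z_\ell$ list $x$ and all nodes such that every path ending at the node contains at most $\ell$ gates. Analytic nodes agree with tame functions on their sets of inputs, and maxima are tame. The inputs of the gates that first occur at stage $\ell$ are thus tame functions of $z_{\ell-1}$. Each gate is a tame function of its input $u$ and of finitely many $e^{q(u)}$ with $q$ tame. This is clear for $\kappa$, and it is Theorem~\ref{thm:gauss} for Gaussian gates.
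\end{proof}

The following is the general form of \eqref{eq:intro}.

\begin{theorem}\label{thm:loj}
Let $f$ have exponential depth $L\geq1$ over $\cR$ on a cube $\Omega\subseteq\R^n$, and suppose that $Z=f^{-1}(0)$ is nonempty. There are $N,t_0>0$ such that
\[|f(x)|\geq1/\exp_{nL}\bigl(\dist(x,Z)^{-N}\bigr)\]
for all $x\in\Omega$ with $0<\dist(x,Z)<t_0$.
\end{theorem}

For the proof, collect $x$ and the exponentials of the first $\ell$ layers in the vector
\[y_\ell(x):=\bigl(x,\ \exp q_1(z_0(x)),\ \dots,\ \exp q_\ell(z_{\ell-1}(x))\bigr).\]
By induction, $z_\ell(x)$ is a tame function of $y_\ell(x)$. So are the exponents of layer $\ell+1$.

\subsection{Growth along Curves}
\begin{proposition}[\cite{DS}]\label{prop:exp}
For $\cR$ as above, the structure $(\cR,\exp)$ is o-minimal.
\end{proposition}

Let $\cH$ be the ordered field of germs, as $t\downarrow0$, of functions definable in $(\cR,\exp)$. It is closed under differentiation. We call elements of $\cH^s$ \emph{curves}, and statements about them are meant for all small $t>0$. A curve $w\in\cH^s$ generates the subfield
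\[K(w):=\{h(w):h:\R^s\to\R\text{ tame}\}.\]
We need the valuation inequality, which we state in terms of logarithms.

\begin{proposition}[Valuation inequality, \cite{vdD2,DS}]\label{prop:val}
For $w\in\cH^s$, the $\Lambda$-vector space $\{\log h:h\in K(w),\,h>0\}$, taken modulo bounded germs, has dimension at most $s$.
\end{proposition}

For $j\geq0$ define
\begin{align*}
\cO_j&:=\{h\in\cH:|h|\leq\exp_j(t^{-N})\text{ for some }N\},\\
\fm_j&:=\{h\in\cH:|h|\leq1/\exp_j(t^{-N})\text{ for every }N\}.
\end{align*}
The $\cO_j$ form an increasing chain of rings, and $\fm_j$ is an ideal of $\cO_j$. A nonzero $h$ lies in $\fm_j$ exactly when $1/h\notin\cO_j$. We also have
\begin{equation}\label{eq:calculus}
h\in\fm_j\ \Longrightarrow\ h'\in\fm_j,\qquad\qquad h'\in\fm_j\ \Longrightarrow\ h\in\R+\fm_j.
\end{equation}
Indeed, in both cases $h'\to0$, so $h'$ has constant sign and $|h'|$ is nondecreasing for small $t$. Therefore $|h(t)-h(0^+)|\leq t|h'(t)|\leq|h(2t)-h(0^+)|$, which gives both implications.

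\subsection{A Missing Level}
Call an integer $j\geq1$ a \emph{level} of a field $K\subseteq\cH$ if $K$ meets $\cO_j\setminus\cO_{j-1}$. The first step of the next proof is the dimension count familiar from Wilkie's work \cite{Wil}.

\begin{lemma}\label{lem:gap}
Let $\gamma$ be a curve in $\Omega$ such that $K(\gamma)\cap\cO_0$ contains an unbounded germ. Then $K_\ell:=K(y_\ell(\gamma))$ has at most $n(\ell+1)-1$ levels. In particular, some $j\in\{1,\dots,nL\}$ is not a level of $K_{L-1}$.
\end{lemma}
\begin{proof}
Let $\Gamma_\ell$ be the space of logarithms of positive elements of $K_\ell$, modulo bounded germs. Let $E_\ell\subseteq\Gamma_\ell$ be the $\Lambda$-span of the exponents of layers $1,\dots,\ell$, evaluated along $\gamma$. Thus $E_0=0$, and for $\ell\geq1$ every class in $E_\ell$ has a representative in $K_{\ell-1}$.

Choose exponents that form a basis of $E_1$, extend it by exponents of layer $2$ to a basis of $E_2$, and so on. Any exponent of layer $i$ is a $\Lambda$-combination of chosen exponents of layers at most $i$, plus a bounded element of $K_{i-1}$. Powers with exponent in $\Lambda$ are tame, and so is $\exp$ on a bounded interval. By induction, $K_\ell$ is generated by $\gamma$ and the exponentials of the $\dim E_\ell$ chosen exponents. Proposition~\ref{prop:val} yields
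\begin{equation}\label{eq:codim}
\dim\Gamma_\ell/E_\ell\leq n.
\end{equation}

There is a positive unbounded $h_0\in K_\ell\cap\cO_0$ with $\log h_0\notin E_\ell$. To find it, start from any positive unbounded $h\in K_\ell\cap\cO_0$. If $\log h\in E_\ell$, replace $h$ by an element of $K_\ell$ that differs from $\log h$ by a bounded germ, and repeat. The logarithms of the successive elements are unbounded, and each is negligible compared with the previous one. They are thus independent in the finite-dimensional space $\Gamma_\ell$, so the process stops.

For $\ell\geq1$, call a level $j$ of $K_\ell$ \emph{inherited} if $j=1$ or if $j-1$ is a level of $K_{\ell-1}$. For $\ell=0$, no level is inherited. Suppose that a positive $h\in K_\ell$ lies in $\cO_j\setminus\cO_{j-1}$ and that $\log h\in E_\ell$. Then $\ell\geq1$, and $\log h$ differs by a bounded germ from some $q\in K_{\ell-1}$. If $j\geq2$, then $q\in\cO_{j-1}\setminus\cO_{j-2}$. In every case $j$ is inherited.

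For each level $j$ that is not inherited, pick a positive $h_j\in K_\ell$ in $\cO_j\setminus\cO_{j-1}$. We claim that $\log h_0$ and these $\log h_j$ are independent modulo $E_\ell$. Consider a nontrivial combination $\sum_i\lambda_i\log h_i$. Let $j$ be the largest index with $\lambda_j\neq0$, and assume $\lambda_j>0$. If $j=0$, the combination is outside $E_\ell$ by the choice of $h_0$. If $j\geq1$, then $\prod_i h_i^{\lambda_i}\in\cO_j\setminus\cO_{j-1}$, and the combination is outside $E_\ell$ by the previous paragraph.

By \eqref{eq:codim}, at most $n-1$ levels of $K_\ell$ are not inherited. Hence $K_0$ has at most $n-1$ levels, and $K_\ell$ has at most $n$ more than $K_{\ell-1}$.
\end{proof}

\subsection{Erasing Small Quantities}
In this subsection fix $j\geq1$ and write $\cO=\cO_j$ and $\fm=\fm_j$. Write $w\equiv\tilde w$ if all coordinates of $w-\tilde w$ lie in $\fm$. A curve $w$ is \emph{reduced} if $K(w)\subseteq\cO$. Since $K(w)$ is a field, this is equivalent to $K(w)\cap\fm=\{0\}$. Tame images of reduced curves are reduced.

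The next lemma is a concrete form of facts about residue fields due to van den Dries and Lewenberg \cite{DL}. We include a proof.

\begin{lemma}\label{lem:reduce}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w\in\cO^s$ lie in a closed tame set $X$. If $\dist(w,Y)\notin\fm$ for every nonempty tame $Y\subseteq X$ with $\dim Y<\dim X$, then $w$ is reduced.
\item[(b)] For every $z\in\cO^s$ there is a reduced $w\in K(z)^s$ with $w\equiv z$.
\item[(c)] If $w\equiv\tilde w$ are both reduced, then $h(w)\equiv h(\tilde w)$ for every tame $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $h$ be tame. By cell decomposition, $h$ is continuous on $X\setminus Y$ for some closed tame $Y\subseteq X$ of smaller dimension, possibly empty. For large $R$, the maximum of $|h|$ on the compact set
\[\{y\in X:\norm y\leq R,\ \dist(y,Y)\geq1/R\}\]
is a tame function of $R$. It is therefore at most $R^N$ for all $R\geq R_0$, with suitable $N$ and $R_0$. Taking $R=R_0+\norm w+1/\dist(w,Y)\in\cO$ shows that $h(w)\in\cO$.

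(b) Among the closed tame sets $X\subseteq\R^s$ with $\dist(z,X)\in\fm$, choose one of least dimension. Let $w$ be the image of $z$ under a tame choice of nearest point in $X$. Then (a) applies, by the minimality of $\dim X$.

(c) The curve $w$ lies in a tame $C^1$ cell $C$ on which $h$ is $C^1$. We have $\dist(\tilde w,C)\in K(\tilde w)\cap\fm$, so $\tilde w\in\bar C$. If the frontier of $C$ is nonempty, its distance from $w$ is a positive element of $K(w)$, and hence is not in $\fm$. So $\tilde w\in C$.

By definable choice there is a tame $\rho:C\to(0,1)$ such that $|h(\tilde y)-h(y)|\leq\norm{\tilde y-y}/\rho(y)$ whenever $y,\tilde y\in C$ and $\norm{\tilde y-y}\leq\rho(y)$. Since $1/\rho(w)\in\cO$, the claim follows.
\end{proof}

Part (b) does not respect exponential relations among the coordinates. The following lemma restores them. Its treatment of dependent differentials adapts the argument of Ax \cite{Ax}.

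\begin{lemma}\label{lem:exact}
Let $w\in\cH^s$ be reduced. Let $a_1,\dots,a_k,v_1,\dots,v_k$ be tame functions with $v_i(w)>0$ and $a_i(w)\equiv\log v_i(w)$ for all $i$. Then there is a reduced $\tilde w\equiv w$ with $v_i(\tilde w)=\exp a_i(\tilde w)$ for all $i$.
\end{lemma}
\begin{proof}
Let $W$ be a tame set of least dimension that contains $w$. If $W$ is partitioned into finitely many tame cells, then $w$ lies in one of them, and that cell has the same dimension. We may replace $W$ by it, and we do so repeatedly.

Thus we may assume that $W$ is a $C^2$ cell, that all $a_i$ and $v_i$ are $C^2$ on $W$, and that $v_i>0$ there. The functions $\Theta_i:=a_i-\log v_i$ have tame differentials on $W$, and $\Theta_i(w)\in\fm$. After shrinking and renumbering, $d\Theta_1,\dots,d\Theta_r$ are independent at every point of $W$, and
\[d\Theta_i=\sum_{l\leq r}c_{il}\,d\Theta_l\qquad(i>r)\]
with tame $C^1$ coefficients $c_{il}$.

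We claim that the coefficients can be taken constant. Exterior differentiation gives $\sum_l dc_{il}\wedge d\Theta_l=0$. Wedging with all but one of $d\Theta_1,\dots,d\Theta_r$ shows that $dc_{il}\wedge d\Theta_1\wedge\dots\wedge d\Theta_r=0$. Hence $dc_{il}=\sum_{m\leq r}b_{ilm}\,d\Theta_m$ with tame $b_{ilm}$. By \eqref{eq:calculus},
\[\bigl(c_{il}(w)\bigr)'=\sum_{m\leq r}b_{ilm}(w)\,\bigl(\Theta_m(w)\bigr)'\in\fm,\]
and so $c_{il}(w)\in\R+\fm$. As $w$ is reduced, $c_{il}(w)$ is a real constant. Shrinking $W$ once more proves the claim.

Since $W$ is connected, $\Theta_i-\sum_l c_{il}\Theta_l$ is constant on $W$. The constant lies in $\fm$, so it is $0$. It remains to find a zero of $\Theta:=(\Theta_1,\dots,\Theta_r)$ in $W$ close to $w$. If $r=0$, take $\tilde w=w$.

Otherwise let $(d\Theta)^+$ be the least-norm right inverse of $d\Theta$ on the tangent spaces of $W$. It is tame and continuous. Choose a tame $\rho:W\to(0,1)$ such that $W\cap\bar B(y,\rho(y))$ is compact and $\norm{(d\Theta)^+}\leq1/\rho(y)$ on that set. Since $1/\rho(w)\in\cO$, we have $\norm{\Theta(w)}<\rho(w)^2$.

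For a fixed small $t$, start at $w(t)$ and follow the vector field $y\mapsto-(d\Theta_y)^+\,\Theta(w(t))$ on $W$. Inside the ball of radius $\rho(w(t))$ about $w(t)$, its speed is at most $\norm{\Theta(w(t))}/\rho(w(t))$, which is less than the radius. So the trajectory exists for unit time, and it ends at a zero of $\Theta$. Definable choice in $(\cR,\exp)$ now gives a curve $\tilde w$ in $W$ with
\[\Theta(\tilde w)=0,\qquad\norm{\tilde w-w}\leq\norm{\Theta(w)}/\rho(w)\in\fm.\]

Finally, let $Y\subseteq\bar W$ be nonempty, tame and of smaller dimension. By the choice of $W$, the element $\dist(w,Y)$ of $K(w)$ is nonzero, so it is not in $\fm$. Neither is $\dist(\tilde w,Y)$. By Lemma~\ref{lem:reduce}(a), $\tilde w$ is reduced.
\end{proof}

\begin{lemma}\label{lem:erase}
Let $\gamma$ be a curve in $\Omega$, and suppose that $j$ is not a level of $K_{L-1}=K(y_{L-1}(\gamma))$. Then for each $\ell=0,\dots,L$ there is a curve $\gamma_\ell\equiv\gamma$ in $\Omega$ such that $y_\ell(\gamma_\ell)$ is reduced.
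\end{lemma}
\begin{proof}
Any reduced $\beta\equiv\gamma$ lies in $\Omega$, because $\dist(\beta,\Omega)\in K(\beta)\cap\fm$. The case $\ell=0$ thus follows from Lemma~\ref{lem:reduce}(b). Let $\ell\geq1$ and put $\beta=\gamma_{\ell-1}$.

We first bound the exponents of layer $\ell$ along $\beta$. By Lemma~\ref{lem:reduce}(b), there is a reduced $\hat z\equiv z_{\ell-1}(\gamma)$ with coordinates in $K_{L-1}$. Since $j$ is not a level,
\[K(\hat z)\subseteq K_{L-1}\cap\cO_j\subseteq\cO_{j-1}.\]
The curve $z_{\ell-1}(\beta)$ is reduced, being a tame image of $y_{\ell-1}(\beta)$. As $z_{\ell-1}$ is Lipschitz, $z_{\ell-1}(\beta)\equiv\hat z$. Lemma~\ref{lem:reduce}(c) gives $q_\ell(z_{\ell-1}(\beta))\equiv q_\ell(\hat z)$. These exponents therefore lie in $\cO_{j-1}$, and their exponentials are units of $\cO$. The exponentials of the earlier layers are units as well, because $y_{\ell-1}(\beta)$ is reduced.

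By Lemma~\ref{lem:reduce}(b), there is a reduced $w\equiv y:=y_\ell(\beta)$. Let $v_i$ run over the coordinate functions that hold the exponentials. Let $a_i$ be the corresponding exponents, regarded as tame functions of the coordinates from earlier layers. All $a_i$ depend only on the initial block corresponding to $y_{\ell-1}$, and this block is reduced both in $w$ and in $y$. By Lemma~\ref{lem:reduce}(c), $a_i(w)\equiv a_i(y)=\log v_i(y)$. Since $v_i(y)$ is a unit, $v_i(w)/v_i(y)\in1+\fm$. Hence $v_i(w)>0$ and $a_i(w)\equiv\log v_i(w)$.

Lemma~\ref{lem:exact} gives a reduced $\tilde w\equiv w$ that satisfies all these relations exactly. Let $\gamma_\ell$ consist of its first $n$ coordinates. Then $\gamma_\ell\equiv\gamma$ lies in $\Omega$. The relations, read layer by layer, say that $\tilde w=y_\ell(\gamma_\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loj}]
We may assume $Z\neq\Omega$. For small $t>0$, the set $\{x\in\Omega:\dist(x,Z)=t\}$ is then nonempty and compact. By definable choice there is a curve $\gamma$ such that $\gamma(t)$ minimizes $|f|$ on it. It suffices to show that $f(\gamma)\notin\fm_{nL}$. Suppose the contrary.

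The curve $\gamma$ converges to a point $x_0\in Z$, and $\norm{\gamma-x_0}\geq t$. So $1/\norm{\gamma-x_0}$ is an unbounded element of $K(\gamma)\cap\cO_0$. Lemma~\ref{lem:gap} provides a missing level $j\leq nL$. For this $j$, Lemma~\ref{lem:erase} provides $\gamma_L\equiv\gamma$ with $y_L(\gamma_L)$ reduced.

Since $f$ is Lipschitz and $f(\gamma)\in\fm_{nL}\subseteq\fm_j$, we have $f(\gamma_L)\in\fm_j$. But $f(\gamma_L)\in K(y_L(\gamma_L))$, so $f(\gamma_L)=0$. Therefore $t=\dist(\gamma,Z)\leq\norm{\gamma-\gamma_L}\in\fm_j$, which is absurd.
\end{proof}

\subsection{From Function Values to \texorpdfstring{$\delta$}{delta}-Stationary Points}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $f(x^*)=0$. By Lemma~\ref{lem:layers} and Proposition~\ref{prop:exp}, $f$ is definable in the o-minimal structure $(\RG,\exp)$. So is
\[s(x):=\sup\{-f'(x;v):v\text{ feasible at }x,\ \norm v\leq1\}\geq0.\]
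A point $x$ is $\delta$-stationary exactly when $s(x)\leq\delta$.

We claim that $f\leq s$ near $x^*$. Otherwise, curve selection gives a curve $\gamma\to x^*$ in $\Omega$ with $s(\gamma)<g:=f(\gamma)$. For small $t$, both $\gamma$ and $g$ are $C^1$, and $\gamma$ has finite length. The direction $-\gamma'(t)$ is feasible at $\gamma(t)$, because the cone of feasible directions of a cube is closed. Since $f$ is Lipschitz,
\[g'=-f'(\gamma;-\gamma')\leq s(\gamma)\norm{\gamma'}\leq g\norm{\gamma'}.\]
Thus $\log g$ stays bounded below as $t\downarrow0$. This contradicts $g\to0$, and the claim follows.

Take $N$ and $t_0$ from Theorem~\ref{thm:loj}. Choose $r_1<t_0$ such that $0\leq f\leq s$ on $B(x^*,r_1)\cap\Omega$. A $\delta$-stationary point $x\notin Z$ in this set satisfies
\[1/\exp_{nL}\bigl(\dist(x,Z)^{-N}\bigr)\leq f(x)\leq\delta.\]
For small $\delta$ this is the required bound, with $\alpha=1/N$. If $x^*$ is isolated, decrease $r_1$ until $Z\cap B(x^*,2r_1)=\{x^*\}$. Then $\dist(x,Z)=\norm{x-x^*}$.
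\end{proof}

\section{Proof of the Structure of Gaussian Gates}\label{sec:gauss}
In this section we prove Theorem~\ref{thm:gauss}. The structure $\RG$ is generated by multisummable functions. We need only the following special case of its definition, in which each variable indexed by $I$ has summability order $2$ and the other variables are analytic.

\begin{proposition}[\cite{DS}]\label{prop:RG}
The structure $\RG$ is a polynomially bounded o-minimal expansion of $\Ran$ with the following property. Let $I\subseteq\{1,\dots,m\}$, $R>0$ and $\varphi\in(\pi/2,\pi)$. For $p=0,1,\dots$, let $S_p$ be the set of $\zeta\in\mathbb C^m$ such that $|\zeta_i|<R$ for all $i$ and, for each $i\in I$,
\[2|\arg\zeta_i|<\varphi\qquad\text{or}\qquad|\zeta_i|^2<R^2/(p+1).\]
Suppose that $F_p$ is holomorphic on $S_p$, that $\sum_p2^p\sup_{S_p}|F_p|<\infty$, and that $F=\sum_pF_p$ is real on $[0,R)^m$. Then the restriction of $F$ to $[0,R/2]^m$ is definable in $\RG$.
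\end{proposition}

We apply it to a multivariate Mills ratio. Let $T$ be the compact set of parameters $\theta=(a,\epsilon,c)\in\R^d\times\R^d\times\R^{d\times d}$ such that, for all $i,j$,
\[a_i,\epsilon_i\geq0,\qquad\max\{a_i,\epsilon_i\}=1,\qquad39/40\leq c_{ij}\leq1.\]
For a multi-index $\mu$ and $\theta\in T$, put
\[M_\mu(\theta):=\int_{[0,\infty)^d}y^\mu\exp\Bigl(-\sum_ia_iy_i-\frac12\sum_{i,j}c_{ij}\epsilon_i\epsilon_jy_iy_j\Bigr)\,dy.\]

\begin{lemma}\label{lem:mills}
The function $M_\mu:T\to\R$ is definable in $\RG$.
\end{lemma}
\begin{proof}
By compactness it suffices to work near one point $\theta^0\in T$. Let $I=\{i:\epsilon_i^0=0\}$, so that $a_i^0=1$ for $i\in I$. Write $y=r\omega$ with $\omega$ in the standard simplex $\Delta$. With $\nu=|\mu|+d-1$,
\[M_\mu=\int_\Delta\omega^\mu\int_0^\infty r^\nu e^{-Ar-Qr^2/2}\,dr\,d\omega,\qquad
A=\sum_ia_i\omega_i,\quad Q=\sum_{i,j}c_{ij}\epsilon_i\epsilon_j\omega_i\omega_j.\]
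Let $\Delta'=\{\omega\in\Delta:\sum_{i\in I}\omega_i\geq1/2\}$. At $\theta^0$, the function $Q$ has a positive lower bound on $\Delta\setminus\Delta'$. That part of the integral is therefore holomorphic in $\theta$ near $\theta^0$, and hence locally definable.

On $\Delta'$ we have $A\geq1/2$ at $\theta^0$. For real $\theta$ near $\theta^0$ with $\epsilon\geq0$, substitute $\tau=Ar+Qr^2/2$. Put $s=Q/A^2$ and $\chi=\sqrt{1+2s\tau}$. Then $Ar=2\tau/(1+\chi)$ and $d\tau=A\chi\,dr$. The integral over $\Delta'$ becomes $\sum_{p\geq0}F_p$, where
\[F_p(\theta)=\int_{\Delta'}\frac{\omega^\mu}{A^{\nu+1}}\int_p^{p+1}e^{-\tau}\Bigl(\frac{2\tau}{1+\chi}\Bigr)^{\nu}\frac{d\tau}{\chi}\,d\omega.\]

We check the hypothesis of Proposition~\ref{prop:RG} in the variables $\theta-\theta^0$. The distinguished variables are the $\epsilon_i$ with $i\in I$. We take $\varphi=5\pi/8$ and a small $R\leq1/100$, independent of $p$.

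Let $\theta-\theta^0\in S_p$, $\omega\in\Delta'$ and $0\leq\tau\leq p+1$. Then $A$ is within $R$ of a real number that is at least $1/2$. Put $u_i=\epsilon_i\omega_i/A$, so that $s=\sum_{i,j}c_{ij}u_iu_j$. Let $J$ be the set of indices with $\epsilon_i\neq0$ and $|\arg\epsilon_i|<5\pi/16$. If $R$ is small enough, $J$ contains every $i\notin I$, and each $u_i$ with $i\in J$ lies in the closed sector $|\arg|\leq\pi/3$. Define
\[U=\sum_{i\in J}u_i,\qquad\beta=\sum_{i\in J}|u_i|,\qquad\sigma=\sum_{i\notin J}|u_i|\leq\frac{4R}{\sqrt{p+1}}.\]
Then $|U|\geq\beta/2$, and $U^2$ lies in the sector $|\arg|\leq2\pi/3$. Since $|c_{ij}-1|\leq1/20$,
\[|s-U^2|\leq\frac{\beta^2}{20}+\frac{21}{20}(2\beta\sigma+\sigma^2)\leq\frac{\beta^2}{10}+24\sigma^2.\]
For real $x\geq1$ and $|\arg\zeta|\leq2\pi/3$, we have $|x+\zeta|\geq\frac{\sqrt3}{2}\max\{x,|\zeta|\}\geq\frac{\sqrt3}{4}(1+|\zeta|)$. Consequently, for all real $x\geq1$,
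\[|x+2s\tau|\geq\frac{\sqrt3}{4}\Bigl(1+\frac{\tau\beta^2}{2}\Bigr)-\frac{\tau\beta^2}{5}-48\tau\sigma^2\geq\frac{\sqrt3}{4}-768R^2\geq\frac14.\]
In other words, $1+2s\tau$ stays at distance at least $1/4$ from $(-\infty,0]$. The principal root $\chi$ is thus holomorphic in $\theta$, with $|\chi|\geq1/2$ and $|1+\chi|\geq1$.

It follows that $F_p$ is holomorphic on $\theta^0+S_p$ and bounded by $C(p+1)^\nu e^{-p}$, with $C$ independent of $p$. Proposition~\ref{prop:RG} applies. It also applies after any change of signs of the undistinguished variables. The resulting boxes cover a neighborhood of $\theta^0$ in $T$.
\end{proof}

To reduce a Gaussian gate to these integrals, we use a signed decomposition into cones that point away from the origin. It is in the spirit of Lawrence's decomposition for linear functions \cite{Law}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix $u$. Each way of replacing the $|z_i|$ by $\pm z_i$ turns all $z_i$ into affine functions of $\xi$. The zero sets of the nonconstant ones form an arrangement of at most $m2^m$ hyperplanes. On each closed chamber $D$ of this arrangement, the integrand is a polynomial in $\xi$ of bounded degree.

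Let $b_D$ be the point of $D$ nearest to the origin, and let $C_D$ be the cone of feasible directions of $D$ at $b_D$. Then $\inn{b_D}{v}\geq0$ for $v\in C_D$, so $b_D$ is also the unique nearest point of $b_D+C_D$. The set $b_D+C_D$ is a union of chambers, and it agrees with $D$ near $b_D$. Its other chambers do not contain $b_D$, so they are strictly farther from the origin than $D$. By downward induction on this distance, the indicator of $D$ equals almost everywhere an integer combination of the indicators of the sets $b_{D'}+C_{D'}$.

Fix a subdivision of $\R^d$ into finitely many polyhedral cones, so narrow that any two unit vectors in one cone have inner product at least $39/40$. Intersect each $C_{D'}$ with these cones, and triangulate the full-dimensional pieces using their extreme rays. The integrand is then, almost everywhere, a sum of terms
\begin{equation}\label{eq:term}
\tilde P(\xi)\cdot\mathbf 1\bigl[\xi\in b+\mathrm{cone}(v_1,\dots,v_d)\bigr].
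\end{equation}
Here $\tilde P$ is a polynomial and the $v_i$ are linearly independent. After scaling the $v_i$, the numbers
\[a_i=\inn{b}{v_i},\qquad\epsilon_i=\norm{v_i},\qquad c_{ij}=\inn{v_i}{v_j}/(\epsilon_i\epsilon_j)\]
form a point $\theta\in T$.

The number of terms and the degrees are bounded independently of $u$. Padding with zero polynomials, we describe a representation by a vector of fixed length. Its validity is a semialgebraic condition on this vector and on $u$, because a semialgebraic set is null exactly when its interior is empty. By semialgebraic choice, all the data can be taken to be semialgebraic functions of $u$.

Finally, substitute $\xi=b+\sum_iy_iv_i$ and expand $\tilde P=\sum_\mu p_\mu y^\mu$. The expectation of \eqref{eq:term} equals
\[e^{-\norm b^2/2}\cdot(2\pi)^{-d/2}\,|\det(v_1,\dots,v_d)|\sum_\mu p_\mu M_\mu(\theta).\]
By Lemma~\ref{lem:mills}, this has the required form.
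\end{proof}

\section{Convergence Stability}\label{sec:stability}
We recall three properties from \cite{DLL}. A sequence $\{x_k\}_{k\geq0}$ in $\Omega$ is
\begin{itemize}
\item \emph{ultimately decreasing} if $f\leq f(x_0)$ at all its limit points;
\item \emph{$\delta$-result-stationary} if all its limit points are $\delta$-stationary;
\item \emph{$\lambda$-path-bounded} if $f\leq f(x_0)+\lambda$ on all segments $[x_k,x_{k+1}]$.
\end{itemize}
Convergence stability of $x^*$ asks that sequences with these properties, started near $x^*$, end within $\varepsilon$ of $x^*$ once $\delta$ is small enough. Theorem~\ref{thm:stability} says how small. Its first half combines our rate with the trapping argument of \cite{DLL}.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\emph{Sufficiency.} Take $r_1$ and $\alpha$ from Theorem~\ref{thm:upper}. Choose a small $r<r_1$ such that $x^*$ is the unique minimum point in $\bar B(x^*,r)\cap\Omega$. Define $\lambda>0$ by
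\[3\lambda=\min\{f(x):x\in\Omega,\ \norm{x-x^*}=r\}-f(x^*).\]
Choose $r_0<r$ such that $f\leq f(x^*)+\lambda$ on $B(x^*,r_0)\cap\Omega$. Along the polygonal path of a $\lambda$-path-bounded sequence that starts in this set, $f\leq f(x^*)+2\lambda$. The path never meets the sphere of radius $r$, so all limit points lie in $B(x^*,r_1)$. They are $\delta$-stationary, and Theorem~\ref{thm:upper} gives the claim with $N=1/\alpha$.

\emph{Necessity.} For the functions of Theorem~\ref{thm:lower}, the constant sequence at $x_\delta$ has all three properties for every $\lambda>0$. It starts in $B(0,r_0)$ when $\delta$ is small. For any fixed $N>0$ and $\delta=1/\exp_{nL-1}(\varepsilon^{-N})$, it stays at distance at least $1/(3N\log(1/\varepsilon))$ from $0$. This exceeds $\varepsilon$ when $\varepsilon$ is small.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}
The convergence lemma survives the addition of Gaussian and flat gates. In the worst case its rate has exactly $nL$ logarithms, even for convex functions. Several questions remain.

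\begin{enumerate}
\item \emph{Logarithmic gates.} Example~\ref{ex:log} exceeds $nL$ by testing the relation $v=\kappa^{\circ2}(u)$ in a single layer, with an exponential on one side and a logarithm on the other. What is the exact number of logarithms when such gates are allowed?

\item \emph{The constants.} Our proof gives no bound on $\alpha$, $r_1$ or $\delta_0$. When all analytic nodes are polynomials, one would like to bound $\alpha$ in terms of their degrees and the size of the circuit.

\item \emph{A single risk.} The lower bound couples several expectations through a maximum. For one square risk of a ReLU network with all weights trainable, Theorem~\ref{thm:upper} allows $n$ logarithms. We do not know whether a bounded number is enough.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Arj} Y.~Arjevani. Hidden minima in two-layer ReLU networks. arXiv:2312.16819.
\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
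\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
\bibitem{BLP} J.~Bolte, T.~Le, and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744.
\bibitem{DLL} X.~Deng, H.~Li, and N.~Li. On convergence lemma and convergence stability for piecewise analytic functions. arXiv:2204.01643.
\bibitem{vdD2} L.~van den Dries. $T$-convexity and tame extensions II. \emph{J. Symbolic Logic}, 62:14--34, 1997.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DL} L.~van den Dries and A.~Lewenberg. $T$-convexity and tame extensions. \emph{J. Symbolic Logic}, 60:74--102, 1995.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
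\bibitem{DS} L.~van den Dries and P.~Speissegger. The field of reals with multisummable series and the exponential function. \emph{Proc. London Math. Soc.}, 81:513--565, 2000.
\bibitem{Eke} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem{Gab} A.~Gabrielov. Relative closure and the complexity of Pfaffian elimination. In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.
\bibitem{Gri} D.~Grigoriev. Deviation theorems for Pfaffian sigmoids. \emph{St. Petersburg Math. J.}, 6, 1995.
\bibitem{Koy} T.~Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. arXiv:1311.6905.
\bibitem{Law} J.~Lawrence. Polytope volume computation. \emph{Math. Comp.}, 57:259--271, 1991.
\bibitem{Loi} T.~L.~Loi. {\L}ojasiewicz inequalities for sets definable in the structure $\R_{\exp}$. \emph{Ann. Inst. Fourier}, 45:951--971, 1995.
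\bibitem{Vor} N.~Vorobjov. An exponential {\L}ojasiewicz inequality for semi-Pfaffian sets. arXiv:2609.20361.
\bibitem{Wil} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\end{thebibliography}

\end{document}
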